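# OPTIMAL-ORDER GAUSS COLLOCATION FOR A CLASS OF AUTONOMOUS FULLY CONVEX BOLZA PROBLEMS WITH STATE CONSTRAINTS AND IMPULSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the value function of an autonomous Fully Convex Bolza problem can be computed by discretizing time. The Lagrangian may be nonsmooth and noncoercive, and it may encode closed state constraints. We assume primal and dual Slater conditions and a Hamiltonian that is bounded on bounded parts of its domain, and Lipschitz there if state constraints and impulses occur together. Nothing is assumed about the optimal arcs. We prove that Gauss collocation with $N$ nodes approximates the value function within $O(N^{-2})$, locally uniformly in the interior of its domain. The midpoint rule on a Chebyshev mesh has order $4/3$. Both exponents are sharp in the worst case. For a normalized class of state-constrained problems with Lipschitz data and bounded velocities, we deduce that accuracy $\varepsilon$ costs $\varepsilon^{-1/2}$ oracle queries, up to a logarithmic factor, in every fixed dimension $n\ge2$.

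**Key words.** Fully convex Bolza problems, Gauss collocation, State constraints, Impulsive systems, Method of characteristics, Oracle complexity.

**AMS subject classifications.** 49M25, 49N15, 49N25, 65L60

## 1. Introduction.

A problem of Bolza is called Fully Convex (FCB) when its Lagrangian is jointly convex in the state and the velocity and its end-point cost is convex. Rockafellar developed a duality theory for these problems, first over absolutely continuous arcs [13] and then over arcs of bounded variation [15]. Rockafellar and Wolenski [17] showed that Hamiltonian trajectories transport the subgradients of the value function. Hermosilla and Wolenski [10] extended this characteristic method to state constraints and impulses, and identified the conjugate of the value function.

To use the method one has to compute the characteristics, which may jump, chatter or fail to be unique. The usual error estimates for discretized control problems exclude such behavior:

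- The first-order estimate for Euler's method with state constraints [6] needs coercivity and an independence condition on the active constraints.
- The second-order estimate for Runge–Kutta methods [7] concerns control constraints. It needs coercivity and an optimal control whose derivative has bounded variation.
- The analysis of Gauss collocation in [9] also concerns control constraints. It needs strong convexity, and a state and costate with two square-integrable derivatives. The pseudospectral rates in [11] need a feedback linearizable system and a smooth solution.

Those papers allow nonlinear dynamics, which we do not. Second-order accuracy without regularity of the controls is known for the reachable sets of linear systems without state constraints [19].

Our purpose is to show that, for autonomous problems, full convexity can replace regularity of the solution. We work under the Slater conditions of [10] and a local boundedness or Lipschitz condition on the Hamiltonian (Hypothesis 2.3). Gauss collocation then approximates the value function within $O(N^{-2})$ in the interior of its domain, and the graph of its subdifferential within $O(N^{-1})$ on bounded sets (Theorem 3.2). For Linear Quadratic problems with a strictly feasible trajectory, this covers closed convex state constraints of any order, with no smoothness or independence condition.

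On a normalized class of problems with Lipschitz data, no algorithm improves on this rate by more than a logarithmic factor in its number of queries, even with randomization. On the same class the midpoint rule, whose classical order is two, has worst-case order exactly $4/3$ (Theorem 3.3). Exponents of this kind are familiar from rational approximation of linear semigroups [3].

Polynomials of degree $N$ approximate an interior jump only within $1/N$ in $L^1$, so we do not estimate the distance between arcs. Instead we average the state and the velocity against the same doubly stochastic polynomial kernel. By Jensen's inequality this does not increase the cost. The averaged velocity is no longer the derivative of the averaged state, but an exact identity (Lemma 5.1) shows that the defect has order $N^{-2}$ for every arc of bounded variation. This bounds the discrete value from above. The same construction, applied to the dual arc supplied by [10], bounds it from below. Arcs of bounded variation are therefore needed even when the primal problem has no impulses.

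Several ingredients are known. Gauss schemes have a self-dual structure [2, 18]. Jackson kernels on the sphere are classical, and polynomial kernels give second-order rates in polynomial optimization [8]. Comparing an exact and a discrete solution at two different times resembles Kuznetsov's method for conservation laws [12].

We treat only autonomous Lagrangians. Some restriction on the time dependence is unavoidable, since otherwise the problem includes the quadrature of an arbitrary integrable function.

### 1.1. Notation and essentials.

After an affine change of time, all arcs are defined on $[-1,1]$. We write $\delta_S$, $\sigma_S$ and $\mathcal N_S$ for the indicator function, support function and normal cone of a set $S$, and $\varphi^*$ for the conjugate of $\varphi$.

The spaces of absolutely continuous arcs and of arcs of bounded variation in $\mathbb R^n$ are $\mathbf{AC}$ and $\mathbf{BV}$. For $x\in\mathbf{BV}$ we write $dx=\dot x\,dt+\pi_x\,d\mu$, with $\mu$ singular. Jumps at $\pm1$ are allowed and count in the total variation $\operatorname{Var}x$. We set $\|x\|=\sup|x|+\operatorname{Var}x$ and $[\varphi]=\varphi(1)-\varphi(-1)$.

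The Legendre polynomials $P_k$ are normalized by $P_k(1)=1$. The letters $c$ and $C$ denote positive constants independent of $N$.

## 2. FCB problems and their discretizations.

*Hypothesis 2.1.* The functions $L:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (l.s.c.).

### 2.1. Constraints and Hamiltonian.

The dual data and the Hamiltonian are
$$K(y,w)=L^*(w,y),\qquad f(b)=g^*(-b),\qquad H(x,y)=\sup_v\{y\cdot v-L(x,v)\}.$$
The primal and dual state constraints are
$$\mathbf X=\{x\mid \exists v,\ L(x,v)<\infty\},\qquad \mathbf Y=\{y\mid\exists w,\ K(y,w)<\infty\}.$$
The Hamiltonian is finite and concave-convex on $\mathbf X\times\mathbf Y$. Moreover, $-H(\cdot,y)=+\infty$ outside $\mathbf X$, and $H(x,\cdot)=+\infty$ outside the closure of $\mathbf Y$ when $x\in\mathbf X$. From the definitions,
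$$(w,y)\in\partial L(x,v)\iff v\in\partial\big(H(x,\cdot)\big)(y)\ \text{ and }\ w\in\partial\big(-H(\cdot,y)\big)(x).\tag{2.1}$$
This is also equivalent to $(v,x)\in\partial K(y,w)$.

The next assumption is the Slater condition of [10].

*Hypothesis 2.2.* There are $\bar x,\bar y\in\mathbf{AC}$, with values in $\operatorname{int}\mathbf X$ and $\operatorname{int}\mathbf Y$ respectively, such that $L(\bar x,\dot{\bar x})$ and $K(\bar y,\dot{\bar y})$ are integrable, $\bar x(1)\in\operatorname{int}\operatorname{dom}g$ and $\bar y(1)\in\operatorname{int}\operatorname{dom}f$.

We add one condition on the data.

*Hypothesis 2.3.* The sets $\mathbf X$ and $\mathbf Y$ are closed, and $H$ is bounded on bounded subsets of $\mathbf X\times\mathbf Y$. If both $\mathbf X\ne\mathbb R^n$ and $\mathbf Y\ne\mathbb R^n$, then $H$ is also Lipschitz on those subsets.

This holds automatically when $\mathbf X=\mathbf Y=\mathbb R^n$, as in [17]; see [14, Theorem 35.1]. **Hypotheses 2.1–2.3 are in force throughout.**

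### 2.2. Value functions.

For arcs of bounded variation, let
$$J^L(x)=\int L(x,\dot x)\,dt+\int\sigma_{\mathbf Y}(\pi_x)\,d\mu,\qquad J^K(y)=\int K(y,\dot y)\,dt+\int\sigma_{\mathbf X}(\pi_y)\,d\mu.$$
The value functions denoted by $\mathbf V$ and $\mathbb W$ in [10] are
$$V(\xi)=\inf\{J^L(x)+g(x(1))\mid x(-1)=\xi,\ x(\pm1)\in\mathbf X\},$$
$$W(\eta)=\inf\{J^K(y)+f(y(1))\mid y(-1)=-\eta\}.$$
It is convenient to move the end-point constraints and the dual end-point jumps into the costs. With $\hat g=g+\delta_{\mathbf X}$, define
$$I(x)=\delta_{\mathbf X}(x(-1))+J^L(x)+\hat g(x(1)),$$
$$D(\eta,y)=\sigma_{\mathbf X}(\eta+y(-1))+J^K(y)+\hat g^*(-y(1)).$$

**LEMMA 2.4** ([10, Theorems 3.6 and 3.8]). *The functions $V$ and $W$ are proper, convex, l.s.c. and conjugate to each other. If $\eta\in\partial V(\xi)$, there are $x,y\in\mathbf{BV}$, with values in $\mathbf X$ and $\mathbf Y$ respectively, such that*
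$$x(-1)=\xi,\qquad I(x)=V(\xi),\qquad D(\eta,y)\le W(\eta),\qquad (\dot y,y)\in\partial L(x,\dot x)\ \text{ a.e.}$$

The remaining hypotheses of [10] are automatic for autonomous data. The Hamiltonian trajectory constructed in [10, Section 6.2.1] consists of optimal arcs for $V(\xi)$ and $W(\eta)$. Our $y$ is that dual arc with its end-point jumps removed. The inequality for $D$ follows from $\hat g^*(a+b)\le g^*(a)+\sigma_{\mathbf X}(b)$.

### 2.3. Discrete problems.

A scheme consists of nodes $t_1,\dots,t_N$, positive weights $\omega_i$ and a space of arcs $\mathcal P_N$, with $N\ge2$. We consider two schemes and attach a rate $\varepsilon_N$ to each.

- **Gauss collocation.** The $t_i$ and $\omega_i$ are the Gauss–Legendre nodes and weights. The space $\mathcal P_N$ consists of the polynomial arcs of degree at most $N$, and $\varepsilon_N=N^{-2}$.
- **Midpoint rule.** The mesh points are $-\cos(k\pi/N)$, $0\le k\le N$. The $t_i$ and $\omega_i$ are the midpoints and lengths of the cells. The space $\mathcal P_N$ consists of the continuous arcs that are affine on each cell, and $\varepsilon_N=N^{-4/3}$.

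In both cases an arc in $\mathcal P_N$ is determined by one end-point value and its $N$ nodal derivatives, all of which can be chosen freely. Also,
$$\sum_i\omega_i\,(\dot x\cdot y+x\cdot\dot y)(t_i)=[x\cdot y],\qquad x,y\in\mathcal P_N.\tag{2.2}$$
For the first scheme this holds because Gauss quadrature is exact up to degree $2N-1$.

Define $I_N$ and $D_N$ by replacing $J^L$ and $J^K$ in $I$ and $D$ with
$$J_N^L(x)=\sum_i\omega_iL(x(t_i),\dot x(t_i)),\qquad J_N^K(y)=\sum_i\omega_iK(y(t_i),\dot y(t_i)).$$
The discrete value functions are
$$V_N(\xi)=\inf\{I_N(x)\mid x\in\mathcal P_N,\ x(-1)=\xi\},\qquad W_N(\eta)=\inf\{D_N(\eta,y)\mid y\in\mathcal P_N\}.$$
Thus the constraints are imposed only at the nodes and end-points, with no tightening or regularization.

## 3. Main results.

### 3.1. Discrete characteristics and error estimates.

**PROPOSITION 3.1.** *Under Hypotheses 2.1–2.3, for either scheme and all large $N$, the function $V_N$ is proper, convex and l.s.c., and $V_N^*=W_N$. Moreover, $\eta\in\partial V_N(\xi)$ if and only if there are $x,y\in\mathcal P_N$ such that*

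a) *$(\dot y(t_i),y(t_i))\in\partial L(x(t_i),\dot x(t_i))$ for all $i$;*

b) *$x(-1)=\xi\in\mathbf X$ and $\eta+y(-1)\in\mathcal N_{\mathbf X}(\xi)$;*

c) *$-y(1)\in\partial\hat g(x(1))$.*

*In that case a)–c) hold exactly for the pairs of arcs attaining $V_N(\xi)$ and $W_N(\eta)$.*

By (2.1), condition a) is the Hamiltonian inclusion at the nodes. We call such a pair a *discrete characteristic*.

The last part of our main theorem uses nonnegative polynomials $a_1,\dots,a_N$ with $\sum_i\omega_ia_i\equiv1$. They are constructed in Lemma 5.2 and depend only on the scheme and on $N$.

**THEOREM 3.2.** *Assume Hypotheses 2.1–2.3. Let $\varepsilon_N=N^{-2}$ for Gauss collocation and $\varepsilon_N=N^{-4/3}$ for the midpoint rule. Fix $\rho>0$ and a compact set $\mathcal K\subset\operatorname{int}\operatorname{dom}V$. There is $C$ such that the following hold for all large $N$.*

a) *If $\eta\in\partial V(\xi)$ and $\eta_N\in\partial V_N(\xi_N)$, and these four vectors have norm at most $\rho$, then*
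$$V(\xi)\ge V_N(\xi_N)+\eta_N\cdot(\xi-\xi_N)-C\varepsilon_N,\tag{3.1}$$
$$V_N(\xi_N)\ge V(\xi)+\eta\cdot(\xi_N-\xi)-C\varepsilon_N.\tag{3.2}$$

b) *For $|\zeta|\le\rho$,*
$$\big|(\mathrm{Id}+\partial V_N)^{-1}\zeta-(\mathrm{Id}+\partial V)^{-1}\zeta\big|\le C\varepsilon_N^{1/2}.$$

c) *For $\xi\in\mathcal K$,*
$$|V_N(\xi)-V(\xi)|\le C\varepsilon_N.$$

d) *Suppose that $p\mapsto L(p)-\frac12|Sp|^2$ is convex for some matrix $S$. Let $x$ and $x_N$ attain $V(\xi)$ and $V_N(\xi)$, with $\xi\in\mathcal K$. Then*
$$p_N(s)=\sum_i\omega_ia_i(s)\big(x_N(t_i),\dot x_N(t_i)\big)$$
*belongs to $\operatorname{dom}L$ for every $s$, and $\|S(p_N-(x,\dot x))\|_{L^2}\le C\varepsilon_N^{1/2}$.*

Part b) says that bounded parts of each of the two subdifferential graphs lie within $O(\varepsilon_N^{1/2})$ of the other graph. It applies at the boundary of $\operatorname{dom}V$ as well. Example 1 shows that the rate $N^{-2}$ in c) cannot be improved.

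### 3.2. Optimality.

Let $\mathcal C_n$ be the class of problems
$$\text{minimize }\int_{-1}^1\ell(x,\dot x)\,dt+g_0(x(1))\quad\text{subject to }x(-1)=0,\ \ h(x)\le0,\ \ |\dot x|\le1.$$
Here $\ell$, $g_0$ and $h$ are finite, convex and $12$-Lipschitz, and $h(0)\le-1$. The number 12 is only a normalization. We encode the constraints in $L$ and take $g=g_0+\delta_{\{|b|\le3\}}$; this last constraint is never active. The optimal value is $V(0)$.

A *query* at $(x,v)$ returns the values and least-norm subgradients of $\ell$ at $(x,v)$, and of $g_0$ and $h$ at $x$. Let $Q_n(\varepsilon)$ be the least number of queries with which an algorithm, possibly randomized, finds $V(0)$ within $\varepsilon$ with probability at least $2/3$ for every problem in $\mathcal C_n$.

**THEOREM 3.3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $n,N\ge2$ and $0<\varepsilon\le\varepsilon_0$:*

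a) *Both schemes satisfy $|V_N(0)-V(0)|\le C\varepsilon_N$ for every problem in $\mathcal C_n$.*

b) *For every mesh with $N$ cells, some problem in $\mathcal C_n$ has midpoint error at least $cN^{-4/3}$ on that mesh.*

c) *$c\,\varepsilon^{-1/2}\le Q_n(\varepsilon)\le C\,n\,\varepsilon^{-1/2}\log(n/\varepsilon)$.*

The upper bounds are proved in Section 6 and the lower bounds in Section 7. We do not know whether the logarithm is needed.

## 4. The Linear Quadratic case.

Consider the problem of [10, Section 4] with constant data:
$$L(x,v)=\tfrac12Qx\cdot x+\delta_{\mathbf X}(x)+\inf\{\tfrac12Ru\cdot u\mid u\in\mathbf U,\ v=Ax+Bu\},\qquad g(b)=\tfrac12Pb\cdot b.$$
The sets $\mathbf X$ and $\mathbf U$ are nonempty, closed and convex. The matrices $Q$ and $P$ are symmetric positive definite, and $R$ is symmetric positive semidefinite. We assume $\ker B\cap\ker R\cap\mathbf U_\infty=\{0\}$, where $\mathbf U_\infty$ is the recession cone. Then Hypothesis 2.1 holds [10, Section 4.1].

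With $\varphi(z)=\sup_{u\in\mathbf U}\{z\cdot u-\frac12Ru\cdot u\}$, we have $\mathbf Y=\{y\mid B^\top y\in\operatorname{dom}\varphi\}$ and
$$H(x,y)=\varphi(B^\top y)+Ax\cdot y-\tfrac12Qx\cdot x\quad\text{on }\mathbf X\times\mathbf Y.$$
Hypothesis 2.3 therefore holds, whatever $\mathbf X$ is, in each of two cases.

- $\ker R\cap\mathbf U_\infty=\{0\}$. Then $\varphi$ is finite and there are no impulses.
- $\mathbf U$ is polyhedral. Then $\varphi$ is piecewise linear-quadratic [16, Theorem 11.14], hence Lipschitz on bounded subsets of its closed domain. Impulses are allowed.

The functions $f$ and $K(y,\cdot)$, for $y\in\mathbf Y$, are finite. So Hypothesis 2.2 asks only that $\operatorname{int}\mathbf Y\ne\emptyset$ and that some absolutely continuous trajectory of finite cost stay in $\operatorname{int}\mathbf X$.

Under these conditions, for $\xi\in\operatorname{int}\operatorname{dom}V$, Gauss collocation gives the value within $O(N^{-2})$. By Theorem 3.2 d), it gives the optimal state within $O(N^{-1})$ in $L^2$. If $R$ is positive definite and $B$ is injective, let $u_i$ be the discrete controls. Then $\sum_i\omega_ia_i(s)u_i$ lies in $\mathbf U$ at all times and is within $O(N^{-1})$ of the optimal control in $L^2$.

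## 5. Transfer of arcs and a priori bounds.

### 5.1. A polynomial kernel.

For $t,s\in[-1,1]$ and a polynomial $\varphi$, put
$$u=ts+\sqrt{(1-t^2)(1-s^2)}\,\cos\theta,\qquad\langle\varphi\rangle(t,s)=\frac1\pi\int_0^\pi\varphi(u)\,d\theta.$$
Gegenbauer's product formula [1, Section 6.7] gives
$$\langle P_k\rangle=P_k(t)P_k(s),\qquad\frac1\pi\int_0^\pi P_k'(u)\sin^2\theta\,d\theta=\frac{P_k'(t)P_k'(s)}{k(k+1)}\quad(k\ge1).\tag{5.1}$$
Hence $\langle\varphi\rangle$ is a symmetric polynomial of degree at most $\deg\varphi$ in each variable, and $\int_{-1}^1\langle\varphi\rangle\,dt=\int_{-1}^1\varphi$ for every $s$.

Given a polynomial $F$ with $F(-1)=0$ and $F(1)=1$, define
$$\mathcal A=\langle F'\rangle,\qquad G(t,s)=\int_{-1}^t\mathcal A(r,s)\,dr.$$
Then $\mathcal A$ has integral one in each variable, $G(-1,s)=0$ and $G(1,s)=1$.

**LEMMA 5.1.** *We have*
$$G(t,s)=\frac12+\frac{t-s}2\Big\langle\frac{1-F(u)}{1-u}\Big\rangle+\frac{t+s}2\Big\langle\frac{F(u)}{1+u}\Big\rangle,\tag{5.2}$$
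$$\partial_sG(t,s)=-\frac{1-t^2}\pi\int_0^\pi F''(u)\sin^2\theta\,d\theta.\tag{5.3}$$
*In particular,*
$$G(t,s)+G(s,t)-1=(t+s)Z(t,s),\qquad Z=\Big\langle\frac{F(u)}{1+u}\Big\rangle.\tag{5.4}$$

*Proof.* Both identities are affine in $F$, and they hold for $F=(1+u)/2$. Any other $F$ differs from this one by a linear combination of the polynomials $F_k=(1-u^2)P_k'$, $k\ge1$.

Since $F_k'=-k(k+1)P_k$, adding $F_k$ to $F$ changes $G$ by $F_k(t)P_k(s)$. Since $(1-t^2)\partial_tu=s-tu$, it changes the right side of (5.2) by
$$\frac1\pi\int_0^\pi(s-tu)P_k'(u)\,d\theta=(1-t^2)\,\partial_t\langle P_k\rangle=F_k(t)P_k(s).$$
By (5.1), it changes both sides of (5.3) by $(1-t^2)P_k'(t)P_k'(s)$. Finally, (5.4) follows from (5.2) by symmetry. ∎

### 5.2. From arcs of bounded variation to discrete arcs.

**LEMMA 5.2.** *For each scheme and each $N\ge2$ there are polynomials $a_i\ge0$ on $[-1,1]$, with*
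$$\int a_i\,ds=1,\qquad\sum_i\omega_ia_i\equiv1,$$
*that have the following properties. Given $x\in\mathbf{BV}$, define $\tilde x\in\mathcal P_N$ and the defects $e_i$ by*
$$\tilde x(-1)=x(-1),\qquad\dot{\tilde x}(t_i)=\int a_i\,dx,\qquad e_i=\tilde x(t_i)-\int a_ix\,ds.$$

a) *$\tilde x(1)=x(1)$, and each $\tilde x(t_i)$ lies in the closed convex hull of the values of $x$.*

b) *For an absolute constant $C_0$,*
$$\sum_i\omega_i|e_i|\le C_0\varepsilon_N\operatorname{Var}x,\qquad\max_i|e_i|\le C_0\varepsilon_N\operatorname{Lip}x.$$

c) *If $x\in\mathbf{AC}$, then $\max_i|e_i|\to0$ as $N\to\infty$.*

*Proof.* We divide the proof into five steps.

1\. *Choice of $F$.* Given $m\ge2$, let $j=\lfloor(m+2)/4\rfloor$. Define a polynomial $q$ of degree $4(j-1)$ by
$$q(\cos\theta)=\Big(\frac{\sin(j\theta/2)}{\sin(\theta/2)}\Big)^8.$$
Let $F(u)$ be the multiple of $\int_{-1}^u(u-r)q(r)\,dr$ with $F(1)=1$. It has degree at most $m$ and is nonnegative, nondecreasing and convex on $[-1,1]$.

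We have $q(\cos\theta)\le C\min(j,1/\theta)^8$ on $(0,\pi]$, and $q(\cos\theta)\ge cj^8$ for $\theta\le1/j$. Since $F(u)/(1+u)$ is nondecreasing,
$$\beta:=\int_{-1}^1\frac{F(u)}{1+u}\,du\le2\int_{-1}^1F=\frac{\int(1-r)^2q\,dr}{\int(1-r)q\,dr}\le\frac{Cj^2}{j^4}\le\frac C{m^2}.$$
For this $F$ we have $\mathcal A\ge0$, $Z\ge0$, $0\le G\le1$ and, by (5.3), $\partial_sG\le0$. The integral of $Z$ in either variable is $\beta$.

2\. *Two averages.* Define
$$x^\sharp(t)=x(-1)+\int G(t,s)\,dx(s),\qquad x^\flat(t)=\int\mathcal A(t,s)x(s)\,ds.$$
The polynomial $x^\sharp$ has degree at most $m$ and the same end-points as $x$. Integration by parts gives
$$x^\sharp(t)=(1-G(t,-1))\,x(-1)+G(t,1)\,x(1)-\int\partial_sG(t,s)\,x(s)\,ds.$$
The weights are nonnegative and have total mass one. So $x^\sharp(t)$ lies in the closed convex hull of the values of $x$.

By Fubini's theorem and the symmetry of $\mathcal A$, we have $x^\flat(t)=x(-1)+\int(1-G(s,t))\,dx(s)$. Therefore (5.4) yields
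$$|x^\sharp(t)-x^\flat(t)|\le E(t):=2\int Z(t,s)\,|dx|(s).\tag{5.5}$$
Here $E$ is a polynomial of degree less than $m$, with $\int E=2\beta\operatorname{Var}x$ and $E\le2\beta\operatorname{Lip}x$.

3\. *Gauss collocation.* Take $m=N$ and $a_i=\mathcal A(t_i,\cdot)$. Then $\tilde x=x^\sharp$ and $e_i=(x^\sharp-x^\flat)(t_i)$. The quadrature is exact for $\mathcal A(\cdot,s)$ and for $E$. This gives $\sum_i\omega_ia_i\equiv1$ and proves a) and b).

4\. *Midpoint rule.* Take $m=\lceil N^{2/3}\rceil$, and let $a_i(s)$ be the mean of $\mathcal A(\cdot,s)$ over the $i$th cell $T_i$. Then $\tilde x$ interpolates $x^\sharp$ at the mesh points, which proves a).

The defect $e_i$ is the mean of $x^\sharp-x^\flat$ over $T_i$ plus a trapezoidal error $e_i'$, where $|e_i'|\le\omega_i\int_{T_i}|\ddot x^\sharp|$. The first part is controlled by (5.5). For the second, note that
$$\omega_i^2\le C\big(N^{-2}\sqrt{1-t^2}+N^{-4}\big)\quad\text{for }t\in T_i.$$
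For polynomials $\psi$ of degree at most $m$ and $p\in\{1,\infty\}$, the Bernstein and Markov inequalities [4, Chapter 8] state that
$$\|\sqrt{1-t^2}\,\psi'\|_p\le Cm\|\psi\|_p,\qquad\|\psi'\|_p\le Cm^2\|\psi\|_p.$$
Apply them with $p=1$ to $\mathcal A(\cdot,s)$, and with $p=\infty$ to the component of $\dot x^\sharp$ in an arbitrary direction. Since $|\dot x^\sharp|\le\operatorname{Lip}x$, we obtain
$$\sum_i\omega_i|e_i'|\le CmN^{-2}\operatorname{Var}x,\qquad\max_i|e_i'|\le CmN^{-2}\operatorname{Lip}x.$$
Both $m^{-2}$ and $mN^{-2}$ are $O(N^{-4/3})$, so b) follows.

5\. *Absolutely continuous arcs.* The defects are linear in $x$, and $|e_i|\le\operatorname{Var}x$ by a). Lipschitz arcs are dense in $\mathbf{AC}$ for the variation, so b) implies c). ∎

### 5.3. A priori bounds.

For $y\in\mathcal P_N$, let $\|y\|_N=\max_{[-1,1]}|y|+\sum_i\omega_i|\dot y(t_i)|$.

**LEMMA 5.3.** *Given a matrix $M$, there is $C$ such that, for all large $N$ and all $y\in\mathcal P_N$,*
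$$\|y\|_N\le C\Big(|y(1)|+\sum_i\omega_i|\dot y(t_i)+My(t_i)|\Big).$$
*If $M=0$, this holds for all $N$ with $C=3$.*

*Proof.* For the midpoint rule this is the usual discrete Gronwall inequality, because $\max_i\omega_i\to0$.

For Gauss collocation, take $F=(P_N+P_{N-1})/2$ in Lemma 5.1. Then $F'=\sum_{k<N}(k+\frac12)P_k$, so $\mathcal A$ reproduces polynomials of degree less than $N$. Exactness of the quadrature gives
$$y(t)=y(1)-\sum_j\omega_j\,(1-G(t,t_j))\,\dot y(t_j).$$
We have $|F|\le1$, and $\frac1\pi\int_0^\pi(1\mp u)^{-1}d\theta=|t\mp s|^{-1}$ when $t\ne\pm s$. Thus (5.2) gives $|G-\frac12|\le\frac32$. This proves the case $M=0$.

In general, let $b$ be the quantity in parentheses in the statement. Let $y^0\in\mathcal P_N$ have terminal value $y(1)$ and nodal derivatives $\dot y(t_i)+My(t_i)$. Then $\max|y^0|\le2b$.

Let $\Pi_N$ be the $L^2$ projection onto polynomials of degree less than $N$, and let $\mathcal I\psi(t)=\int_t^1M\psi$. The difference $y-\Pi_Ny$ is a vector multiple of $P_N$, so it vanishes at the nodes. Consequently
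$$y=y^0+\mathcal I\,\Pi_Ny.$$
The Volterra operator $\mathcal I$ is compact on $L^2$, so $\mathcal I\Pi_N\to\mathcal I$ in norm. Since $\mathrm{Id}-\mathcal I$ is invertible, $\|y\|_{L^2}\le Cb$ for large $N$. The same equation then gives $\max|y|\le Cb$, and the bound on the derivatives follows. ∎

**LEMMA 5.4.** *There are $x^\circ\in\mathbf{AC}$, a matrix $M$, a number $r>0$ and an integrable function $\alpha$ such that, for all $|d|\le r$,*
$$x^\circ(t)+d\in\mathbf X\ \text{ for all }t,\qquad L(x^\circ+d,\dot x^\circ+Md)\le\alpha\ \text{ a.e.},\qquad g(x^\circ(1)+d)\le C.$$
*The same holds for $K$, $f$ and $\mathbf Y$, with an arc $y^\circ$ and another matrix.*

*Proof.* The affine hull of $\operatorname{dom}L$ projects onto $\mathbb R^n$. So there is $M$ such that every $(d,Md)$ is parallel to that hull. Choose $r_0>0$ such that the compact set $\mathcal T=\{\bar x(t)+d\mid t\in[-1,1],\ |d|\le r_0\}$ lies in $\operatorname{int}\mathbf X$.

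The relative interior of $\operatorname{dom}L$ projects onto $\operatorname{int}\mathbf X$. A partition of unity therefore gives a continuous map $\psi$ on $\mathcal T$ with $(a,\psi(a))\in\operatorname{ri}\operatorname{dom}L$. By compactness there is $r_1>0$ such that
$$L(a+d,\psi(a)+Md)\le C\qquad(a\in\mathcal T,\ |d|\le r_1).$$

For $\gamma>0$, let $z$ be a Carathéodory solution of
$$\dot z=\lambda\big(\psi(\bar x+z/\lambda)-\dot{\bar x}\big),\qquad\lambda=\gamma+|z|/r_0,\qquad z(-1)=0.$$
By Gronwall's inequality it exists on $[-1,1]$ and satisfies $|z|\le C\gamma$. Put $x^\circ=\bar x+z$. For small $\gamma$ we have $\gamma\le\lambda\le1$ and $x^\circ(1)\in\operatorname{int}\operatorname{dom}g$. With $a=\bar x+z/\lambda$,
$$(x^\circ+d,\dot x^\circ+Md)=(1-\lambda)(\bar x,\dot{\bar x})+\lambda\big(a+d/\lambda,\ \psi(a)+Md/\lambda\big).$$
Convexity gives the result for a sufficiently small $r\le\gamma r_1$. The dual statement is symmetric. ∎

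For a list of vectors $\mathbf p=(a,(x_i,v_i)_{i\le N},b)$ and for $y\in\mathcal P_N$, put
$$\Phi(\mathbf p)=\delta_{\mathbf X}(a)+\sum_i\omega_iL(x_i,v_i)+\hat g(b),$$
$$\mathcal B(\mathbf p,y)=a\cdot y(-1)+\sum_i\omega_i\big(x_i\cdot\dot y(t_i)+v_i\cdot y(t_i)\big)-b\cdot y(1).$$
Then
$$D_N(\eta,y)=\sup_{\mathbf p}\{\mathcal B(\mathbf p,y)+\eta\cdot a-\Phi(\mathbf p)\}.\tag{5.6}$$
The *trace* of $x\in\mathcal P_N$ is the list of its initial value, nodal values and derivatives, and terminal value. By (2.2), $\mathcal B(\cdot,y)$ vanishes on traces.

**LEMMA 5.5.** *For all large $N$ and every $y\in\mathcal P_N$ there is $\mathbf p$ with*
$$a=x^\circ(-1),\qquad\Phi(\mathbf p)\le C,\qquad\mathcal B(\mathbf p,y)\ge c\|y\|_N.\tag{5.7}$$
*Moreover, for $x,y\in\mathcal P_N$,*
$$D_N(\eta,y)\ge c\|y\|_N+\eta\cdot x^\circ(-1)-C,\qquad I_N(x)\ge c\|x\|_N-x(-1)\cdot y^\circ(-1)-C.\tag{5.8}$$
*The inequalities (5.8) also hold for $D$ and $I$ on $\mathbf{BV}$, with the norm $\|\cdot\|$.*

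*Proof.* Apply Lemma 5.2 to $x^\circ$, with defects $e_i$. For $|d_i|,|d|\le r$, take
$$a=x^\circ(-1),\qquad x_i=\int a_ix^\circ+d_i,\qquad v_i=\int a_i\dot x^\circ+Md_i,\qquad b=x^\circ(1)+d.$$
Jensen's inequality gives $\Phi(\mathbf p)\le\int\alpha+C$. Subtracting the trace of the transferred arc, we find
$$\mathcal B(\mathbf p,y)=\sum_i\omega_i\,d_i\cdot(\dot y+M^\top y)(t_i)-d\cdot y(1)-\sum_i\omega_i\,e_i\cdot\dot y(t_i).$$
Choose $d_i$ and $d$ to maximize this expression. By Lemma 5.3 the first two terms are then at least $2c\|y\|_N$, for some $c>0$. By Lemma 5.2 c) the last term is at most $c\|y\|_N$ in absolute value for large $N$. This proves (5.7), and (5.6) gives the first inequality in (5.8).

For the second inequality, make the same choice with $y^\circ$. Use Fenchel's inequality for the pair $L,K$, together with $\hat g(b)\ge-b\cdot b'-f(b')$.

For $y\in\mathbf{BV}$, test the definitions of $K$ and $\sigma_{\mathbf X}$ with $x^\circ+d(t)$, where $d$ is Borel and $|d|\le r$. Integrating by parts and maximizing over $d$ gives
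$$J^K(y)\ge[x^\circ\cdot y]+r\,|dy+M^\top y\,dt|([-1,1])-\int\alpha.$$
The end-point terms of $D$ are at least $\eta\cdot x^\circ(-1)-[x^\circ\cdot y]+r|y(1)|-C$. Variation of constants now gives the bound for $D$. The bound for $I$ is symmetric. ∎

## 6. Proof of main results.

### 6.1. Proof of Proposition 3.1.

The traces form a subspace $\mathcal S$ of dimension $n(N+1)$ in a space of dimension $2n(N+1)$. The map $y\mapsto\mathcal B(\cdot,y)$ is injective, so it identifies $\mathcal P_N$ with the annihilator of $\mathcal S$.

By (5.7), no nonzero element of this annihilator is nonpositive on $\operatorname{dom}\Phi$. By separation, $\mathcal S$ meets $\operatorname{ri}\operatorname{dom}\Phi$. Fenchel's duality theorem [14, Theorem 31.4] and (5.6) now give $V_N^*=W_N$, with the infimum in $W_N$ attained.

In particular $V_N\not\equiv+\infty$. By (5.8), the level sets of $I_N$ are bounded when $x(-1)$ is bounded. So $V_N$ is proper and l.s.c., and it is attained where finite.

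Finally, let $x(-1)=\xi$. By (2.2), the quantity $I_N(x)+D_N(\eta,y)-\xi\cdot\eta$ is a positive combination of the Fenchel–Young gaps corresponding to a), b) and c). It vanishes exactly when these conditions hold. It also vanishes exactly when $\eta\in\partial V_N(\xi)$ and both arcs are optimal. ∎

### 6.2. Proof of Theorem 3.2.

**Part a).** Let $(x,y)$ be given by Lemma 2.4 for $(\xi,\eta)$. Let $(x_N,y_N)$ be a discrete characteristic for $(\xi_N,\eta_N)$. We have
$$I(x)+D(\eta,y)\le\xi\cdot\eta,\qquad I_N(x_N)+D_N(\eta_N,y_N)=\xi_N\cdot\eta_N.$$
So Lemma 5.5 gives
$$\|x\|+\|y\|+\|x_N\|_N+\|y_N\|_N\le C.\tag{6.1}$$
Write $x_i,v_i,y_i,w_i$ for the nodal values of $x_N,\dot x_N,y_N,\dot y_N$. Apply Lemma 5.2 to $x$, obtaining $\tilde x$ and $e_i$.

1\. *Choice of multipliers.* We claim that there are vectors $b_i$ such that
$$(b_i,y_i)\in\partial L(x_i,v_i),\qquad w_i-b_i\in\mathcal N_{\mathbf X}(x_i),\qquad\sum_i\omega_i|b_i||e_i|\le C\varepsilon_N.\tag{6.2}$$

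Suppose first that $\mathbf Y=\mathbb R^n$. Then $x$ has no singular part. By Hypothesis 2.3 and convexity, the functions $H(a,\cdot)$ are Lipschitz on bounded sets, uniformly for bounded $a\in\mathbf X$. Thus (2.1) and (6.1) give $\operatorname{Lip}x\le C$. Take $b_i=w_i$, and combine the second estimate in Lemma 5.2 b) with (6.1).

Suppose next that $\mathbf Y\ne\mathbb R^n$. Fix a closed ball $\mathbb B$, independent of $N$, whose interior contains all the $x_i$. The functions $\varphi_i=-H(\cdot,y_i)$ have a common Lipschitz constant $\Lambda$ on $\mathbf X\cap\mathbb B$. This is assumed in Hypothesis 2.3 if $\mathbf X\ne\mathbb R^n$, and it follows from boundedness and convexity otherwise. Put
$$\psi_i(a)=\inf\{\varphi_i(a')+\Lambda|a-a'|\mid a'\in\mathbf X\cap\mathbb B\}.$$
This function is convex and $\Lambda$-Lipschitz, and $\varphi_i=\psi_i+\delta_{\mathbf X}$ near $x_i$. Hence
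$$w_i\in\partial\varphi_i(x_i)=\partial\psi_i(x_i)+\mathcal N_{\mathbf X}(x_i).$$
Let $b_i$ be the first summand in such a decomposition of $w_i$. Then $|b_i|\le\Lambda$ and $b_i\in\partial\varphi_i(x_i)$. Now (2.1) and the first estimate in Lemma 5.2 b) give (6.2).

2\. *Primal comparison.* Let $S$ be as in part d); the choice $S=0$ is always possible. For a.e. $s$,
$$L(x(s),\dot x(s))\ge L(x_i,v_i)+b_i\cdot(x(s)-x_i)+y_i\cdot(\dot x(s)-v_i)+\tfrac12\big|S(x(s)-x_i,\dot x(s)-v_i)\big|^2.$$
Also $\sigma_{\mathbf Y}(\pi_x)\ge y_i\cdot\pi_x$. Multiply both inequalities by $\omega_ia_i(s)$, integrate them against $ds$ and $d\mu$ respectively, and sum over $i$. The result is
$$J^L(x)\ge J_N^L(x_N)+\sum_i\omega_i\Big(b_i\cdot\big(\tilde x(t_i)-e_i-x_i\big)+y_i\cdot\big(\dot{\tilde x}(t_i)-v_i\big)\Big)+\Gamma,$$
where
$$\Gamma=\tfrac12\sum_i\omega_i\int a_i(s)\,\big|S(x(s)-x_i,\dot x(s)-v_i)\big|^2ds\ge0.$$
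Since $\tilde x(t_i)\in\mathbf X$, we have $(w_i-b_i)\cdot(\tilde x(t_i)-x_i)\le0$. Using (6.2), (2.2) and $\tilde x(\pm1)=x(\pm1)$, we obtain
$$J^L(x)\ge J_N^L(x_N)+[y_N\cdot(x-x_N)]+\Gamma-C\varepsilon_N.\tag{6.3}$$
The end-point conditions of Proposition 3.1 give
$$\hat g(x(1))\ge\hat g(x_N(1))-y_N(1)\cdot(x(1)-x_N(1)),\qquad-y_N(-1)\cdot(\xi-\xi_N)\ge\eta_N\cdot(\xi-\xi_N).$$
Together with (6.3), these yield
$$V(\xi)\ge V_N(\xi_N)+\eta_N\cdot(\xi-\xi_N)+\Gamma-C\varepsilon_N.\tag{6.4}$$
This proves (3.1).

3\. *Dual comparison.* Hypothesis 2.3 and (2.1) are symmetric in the primal and dual variables, and $y$ takes its values in $\mathbf Y$. So the proof of (6.3), with the roles exchanged and $S=0$, gives
$$J^K(y)\ge J_N^K(y_N)+[x_N\cdot(y-y_N)]-C\varepsilon_N.$$
The end-point conditions say that $x_N(1)\in\partial\hat g^*(-y_N(1))$ and $\xi_N\in\partial\sigma_{\mathbf X}(\eta_N+y_N(-1))$. Adding the corresponding subgradient inequalities, we get
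$$W(\eta)\ge D(\eta,y)\ge W_N(\eta_N)+\xi_N\cdot(\eta-\eta_N)-C\varepsilon_N.$$
Substituting $W(\eta)=\xi\cdot\eta-V(\xi)$ and $W_N(\eta_N)=\xi_N\cdot\eta_N-V_N(\xi_N)$ proves (3.2).

**Part b).** Write $\zeta=\xi+\eta=\xi_N+\eta_N$, with $\eta\in\partial V(\xi)$ and $\eta_N\in\partial V_N(\xi_N)$. By (5.8),
$$\xi_N\cdot(\zeta-\xi_N)=V_N(\xi_N)+W_N(\eta_N)\ge-C(1+|\xi_N|).$$
So $\xi_N$ and $\eta_N$ are bounded, and likewise $\xi$ and $\eta$. Part a) therefore applies, with a larger $\rho$. Adding (3.1) and (3.2) gives $|\xi-\xi_N|^2\le C\varepsilon_N$.

**Part c).** In the notation of part b), inequality (3.1) implies
$$V(\xi)+\tfrac12|\eta|^2\ge V_N(\xi_N)+\tfrac12|\eta_N|^2-C\varepsilon_N.$$
Inequality (3.2) implies the same with the two problems exchanged. Thus the Moreau envelopes of $V_N$ converge pointwise to that of $V$.

For convex functions this implies epi-convergence, and hence uniform convergence on compact subsets of $\operatorname{int}\operatorname{dom}V$ [16, Theorems 7.37 and 7.17]. Apply this to a compact neighborhood of $\mathcal K$. For large $N$, the sets $\partial V_N(\xi)$ and $\partial V(\xi)$ are then nonempty and bounded uniformly for $\xi\in\mathcal K$. Part a) with $\xi_N=\xi$ gives the result.

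**Part d).** The point $p_N(s)$ is a convex combination of points of $\operatorname{dom}L$. All optimal arcs have the same $S(x,\dot x)$ a.e., since otherwise the average of two of them would cost less. So we may use the arc of Lemma 2.4. With $\xi_N=\xi$, inequality (6.4) and part c) give $\Gamma\le C\varepsilon_N$. Jensen's inequality gives $\|S(p_N-(x,\dot x))\|_{L^2}^2\le2\Gamma$. ∎

### 6.3. Upper bounds in Theorem 3.3.

**Part a).** Adding constants changes $V$ and $V_N$ equally, so we may assume $\ell(0,0)=g_0(0)=0$. Let $w_0$ be the state component of a subgradient of $\ell$. Then $K(\cdot,w_0)$ is finite everywhere, so $\mathbf Y=\mathbb R^n$. The function $f$ is finite as well. Hypotheses 2.1–2.3 hold with $\bar x=0$ and $\bar y(t)=tw_0$.

It remains to check that the constants are absolute. In Lemma 5.4 we can take $x^\circ=0$, $M=0$, $r=1/12$ and $\alpha=1$. This arc has zero defects. Hence (5.7) holds for all $N$, and
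$$D_N(\eta,y)\ge c\|y\|_N-C,\qquad D(\eta,y)\ge c\|y\|-C,$$
with absolute constants.

The velocity constraint and Lemma 5.3 bound the feasible discrete arcs in terms of their initial point. So Proposition 3.1 holds for all $N$, and $|V(0)|,|V_N(0)|\le C$. Constant arcs show that $V$ and $V_N$ are finite near $0$, so they have subgradients $\eta$ and $\eta_N$ there. Since $W(\eta)=-V(0)$ and $W_N(\eta_N)=-V_N(0)$, we get $\|y\|+\|y_N\|_N\le C$.

In the primal comparison we take $b_i=w_i$ and use $\operatorname{Lip}x\le1$, so the error is at most $C_0\varepsilon_N\|y_N\|_N$. In the dual comparison we use the $v_i$ themselves as multipliers. Since $|v_i|\le1$, the error is at most $C_0\varepsilon_N\operatorname{Var}y$. This proves a).

**Part c), upper bound.** We use the following theorem of Dong, Jiang, Lee, Padmanabhan and Ye [5]. Let $\Psi=\sum_j\psi_j$, where each $\psi_j$ is convex, is $\Lambda$-Lipschitz and depends on $d_j$ coordinates. Put $m=\sum_jd_j$, and suppose that a minimizer lies within distance $R$ of a given point. Then, for $0<\gamma<1/2$, a point with $\Psi\le\min\Psi+\gamma\Lambda R$ can be found with $O(m\log(m/\gamma))$ first-order queries to individual summands.

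Choose $N=O(\varepsilon^{-1/2})$ so that the Gauss error in a) is at most $\varepsilon/2$. Let $\mathcal Z$ be the compact convex set of lists $z=((x_i,v_i)_i,b)$ coming from arcs $x\in\mathcal P_N$ with $x(-1)=0$ and all $|v_i|\le1$. It does not depend on the data, and its entries are bounded by Lemma 5.3. Define
$$\Psi(z)=\sum_i\big(\omega_i\ell(x_i,v_i)+C_1h(x_i)_+\big)+\big(g_0(b)+C_1h(b)_+\big)+C_2N\operatorname{dist}(z,\mathcal Z).$$

Let $z\in\mathcal Z$, and let $\nu$ be the largest of the numbers $h(x_i)_+$ and $h(b)_+$. Since $h(0)\le-1$, the list $z/(1+\nu)$ is feasible. Its unpenalized cost differs from that of $z$ by at most $C\nu$. So the first penalty is exact for a large absolute $C_1$. The second is exact once $C_2N$ exceeds the Lipschitz constant of the other terms. Thus $\min\Psi=V_N(0)$.

Here $m=O(nN)$, $\Lambda=O(N)$ and $R=O(\sqrt N)$. The cited theorem finds an $\varepsilon/2$-minimizer with $O(nN\log(nN/\varepsilon))$ queries. Another $N+1$ queries evaluate $\Psi$ there. ∎

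## 7. Some examples.

The first example shows that the rate for Gauss collocation is attained. The other two complete the proof of Theorem 3.3.

### 7.1. Example 1.

Let $n=1$, $L(x,v)=|x|+\delta_{\{1\}}(v)$ and $g(b)=b^2/2$. The hypotheses hold with $\mathbf X=\mathbf Y=\mathbb R$. For $\xi=-1-a$ with $|a|\le1$,
$$V(\xi)-V_N(\xi)=1+a^2-\sum_i\omega_i|t_i-a|.$$
Some subinterval of length $2/(N+1)$ has no node in its interior. There the right side is a monic quadratic in $a$. Hence
$$\max_{-2\le\xi\le0}|V(\xi)-V_N(\xi)|\ge\frac1{2(N+1)^2}.$$

### 7.2. Example 2.

We prove Theorem 3.3 b). It suffices to treat $n=2$, since further coordinates can be left out of the cost. Identify $\mathbb R^2$ with $\mathbb C$, and let the mesh have cell lengths $\omega_1,\dots,\omega_N$. For $\lambda\ge1$ and $|\gamma|=1/\lambda$, take
$$\ell(x,v)=\lambda^{-1}\big|v-\mathrm i\lambda(x+\lambda^{-1})\big|,\qquad g_0(b)=\gamma\cdot b,\qquad h\equiv-1.$$
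This problem belongs to $\mathcal C_2$.

Along the arc of zero running cost, $x+\lambda^{-1}$ rotates through the angle $2\lambda$. Along the discrete arc of zero running cost, it rotates through
$$\Theta=\sum_k2\arctan(\lambda\omega_k/2).$$
Both arcs have speed at most one. By variation of constants, in either problem an arc with running cost $c'$ ends within $\lambda c'$ of the end-point of the free arc. It can therefore lower the terminal cost by at most $c'$. So both free arcs are optimal, and
$$V(0)-V_N(0)=\lambda^{-1}\,\gamma\cdot\big(e^{2\mathrm i\lambda}-e^{\mathrm i\Theta}\big).$$

Choose $\lambda$ with $2\lambda-\Theta=\pi$; then $\lambda\ge\pi/2$. The function $\chi(\theta)=\theta-2\arctan(\theta/2)$ is convex on $[0,\infty)$ and satisfies $\chi(\theta)\ge c\min(\theta^3,\theta)$. Jensen's inequality gives
$$\pi=\sum_k\chi(\lambda\omega_k)\ge N\chi(2\lambda/N),$$
so $\lambda\le CN^{2/3}$. With $\gamma=\lambda^{-1}e^{2\mathrm i\lambda}$, the error is $2\lambda^{-2}\ge cN^{-4/3}$. ∎

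### 7.3. Example 3.

We prove the lower bound in Theorem 3.3 c), using the standard device of cutting one of many disjoint caps from a convex set. In this example subscripts denote coordinates. Take $g_0=0$ and
$$\ell(x,v)=\big|v_1-\tfrac12\big|+\big|v_2-\tfrac12x_1\big|,\qquad h_0(x)=8\max_{1/2\le a\le1}\big(ax_1-\tfrac12a^2-x_2\big).$$
The arc $x_1^*=(t+1)/2$, $x_2^*=(x_1^*)^2/2$ is feasible and has zero cost. So $V(0)=0$.

Let $\kappa=6\varepsilon$ be small. For $a\in[\frac23,\frac56]$, replace $h_0$ with
$$h_a(x)=\max\big\{h_0(x),\ 8\big(ax_1-\tfrac12a^2+\kappa-x_2\big)\big\}.$$
All these problems belong to $\mathcal C_n$.

At the time when $x_1^*=a$, an arc feasible for $h_a$ satisfies $|x_1-x_1^*|+|x_2-x_2^*|\ge\kappa$. Integrating the two terms of $\ell$ shows that each of these differences is at most the cost of the arc. Hence the modified problem has $V(0)\ge\kappa/2=3\varepsilon$.

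The functions $h_a$ and $h_0$ agree outside the closed strip $|x_1-a|\le\sqrt{2\kappa}$. We can choose $k\ge c\varepsilon^{-1/2}$ values of $a$ with disjoint strips. Run an algorithm with $q$ queries on the problem with $h_0$. For some $a$, it queries the corresponding strip with probability at most $q/k$. Unless it does so, it receives the same answers for $h_a$ and returns the same output.

No output is within $\varepsilon$ of both optimal values. Success with probability $2/3$ on both problems therefore requires $q/k\ge1/3$. ∎
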